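# Quadratic convergence to stationary points: the weakest robust regularity condition of second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary (KKT) point of a nonlinear program, we introduce a condition (R): two families of equality constrained quadratic problems have no common nonzero stationary point. It involves no constraint qualification and may hold when every multiplier is critical. For $C^{2,1}$ data, (R) alone yields local quadratic convergence of a primal Newton scheme. Conversely, call a condition on the derivatives up to order two at the point robust if it survives small changes which preserve the active set, the strongly active set and the ranks of their gradients. If a robust condition does not imply (R), then no method based on evaluating derivatives guarantees any rate of convergence under it, even for isolated stationary points of $C^\infty$ programs. For semialgebraic pointwise conditions of arbitrary order that do not involve the objective value, we prove the same alternative between quadratic convergence and no rate, without assuming robustness.

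**Key words.** Newton methods, stationary solutions, degenerate nonlinear programs, regularity, critical multipliers, lower bounds.

**AMS classification.** 90C30, 90C31, 65K05, 49M15, 14P10.

## 1 Introduction

Our subject is the program

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n, \tag{1.1}$$

whose data $F=(g_0,g_1,\dots,g_m)$, $g_0:=f$, are at least of class $C^2$. Let $L(x,y)=f(x)+\sum_{i=1}^m y_ig_i(x)$. A feasible point $x^*$ is *stationary* if its multiplier set

$$Y=\{y\ge 0\mid D_xL(x^*,y)=0,\ y_ig_i(x^*)=0\ \ \forall i\}$$

is nonempty. No constraint qualification is imposed. The *active* and the *strongly active* indices are

$$I=\{i\ge1\mid g_i(x^*)=0\},\qquad S=\{i\mid y_i>0\text{ for some }y\in Y\}.$$

For $S\subset E\subset I$, put

$$V_E=\operatorname{span}\{Dg_i(x^*)\mid i\in E\},\qquad Y_E=\{y\in\mathbb R^m\mid D_xL(x^*,y)=0,\ y_i=0\ \ \forall i\notin E\}.$$

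There are no sign restrictions in $Y_E$. To $y\in Y_E$ we assign the quadratic problem

$$P_E(y):\qquad \min_u\ \tfrac12u^{\mathsf T}D_x^2L(x^*,y)u\quad\text{s.t.}\quad Dg_i(x^*)^{\mathsf T}u=0\ \ (i\in E).$$

Its stationary points are the vectors $u\perp V_E$ with $D_x^2L(x^*,y)u\in V_E$.

Klatte and Kummer [17] study Newton's method for Kojima's form [18] of the KKT system, in which the only nonsmooth term is the absolute value. They show that each choice of a derivative at the kink leads to its own regularity condition, expressed by quadratic problems. The slopes $+1$ and $-1$ (their cases 4 and 5) lead to $P_I(y)$ and, for a multiplier with support $S$, to $P_S(y)$. These two pointwise conditions are weaker than Robinson's strong regularity [21]. They do not extend to a neighborhood, however, so the convergence theorem of [17] does not apply under them alone.

This raises the question of how far regularity can be weakened if the method may be chosen freely. We shall see that the answer consists in taking these two cases together, over all multipliers:

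> **(R)** The only vector which is stationary for all problems $P_S(y)$, $y\in Y_S$, and all problems $P_I(y)$, $y\in Y_I$, is $u=0$.

In section 2, we write (R) as injectivity of one matrix and compare it with known hypotheses. In section 3, we prove local quadratic convergence under (R) for $C^{2,1}$ data, without a dual starting point. With a sufficiently small tolerance parameter, the scheme converges Q-quadratically to $x^*$. A version without parameters converges R-quadratically to a nearby stationary point, which is $x^*$ whenever $x^*$ is isolated.

Sections 4 and 5 contain the converse. Theorem 4 states that a robust second-order condition either implies (R) or permits no guaranteed rate on $C^\infty$ problems, whatever the method. Robustness means persistence under small changes which keep $I$, $S$, $\dim V_S$ and $\dim V_I$ fixed. Theorem 5 treats semialgebraic pointwise conditions of any order that do not involve the value of $f$. Such a condition permits quadratic convergence if it holds at no more than countably many points of each $C^\infty$ problem, and it permits no rate otherwise.

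Sufficient conditions below strong regularity have a long history. We mention semistability [3, 13], second-order sufficiency at a multiplier close to the dual starting point [10, 14, 23], and noncriticality of such a multiplier or related error bounds [8, 15, 25]. The difficulties caused by critical multipliers are surveyed in [16]. Anitescu [1] obtains superlinear convergence under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth, using possibly nonconvex quadratically constrained subproblems. Modified Lagrange systems for degenerate problems were proposed in [5]. We know of no earlier condition for (1.1) that has also been shown to be necessary, in the above sense, for all methods.

Several of our tools have predecessors. Treating a rank deficiency as an additional equation is the idea of deflation [12, 19]. Overdetermined active set systems appear in [13], and the identification of $I$ and $S$ is modeled on [9, 24]. The nested intervals in section 4 follow the idea behind the asymptotic optimality of bisection [22]. The induction in §5.2 is a semialgebraic form of the reduction procedure for differential-algebraic equations [20].

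## 2 The regularity condition (R)

Let $x^*$ be stationary. We write $a_j(x)=Dg_j(x)$ as a column and omit the argument $x^*$. Put $I_0=I\cup\{0\}$ and $S_0=S\cup\{0\}$. By averaging, we fix some $\bar y\in Y$ with $\bar y_i>0$ for all $i\in S$. Then

$$\eta_i\ge0\ \ (i\in I\setminus S),\quad \sum_{i\in I\setminus S}\eta_ia_i\in V_S\qquad\Longrightarrow\qquad \eta_i=0\ \ (i\in I\setminus S). \tag{2.1}$$

Indeed, $\eta$ can be completed on $S$ so that $\sum_{i\in I}\eta_ia_i=0$, and then $\bar y+s\eta\in Y$ for small $s>0$. Since $a_0\in V_S$, it follows that all elements of the Fritz John cone

$$\Lambda=\Big\{\eta\in\mathbb R_+^{I_0}\ \Big|\ \sum_{j\in I_0}\eta_ja_j=0\Big\}$$

vanish outside $S_0$.

### 2.1 Representation by a matrix

Choose $B_S\subset S$ and $B_S\subset B_I\subset I$ such that the corresponding gradients are bases of $V_S$ and $V_I$. Let $K=I_0\setminus B_I$. For $j\in K$, put $B_j=B_S$ if $j\in S_0$, and $B_j=B_I$ otherwise.

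Suppose that the vectors $a_i(x)$, $i\in B_I$, are independent, as they are near $x^*$. Let $\Pi_j(x)$ be the orthogonal projector onto $\{a_i(x)\mid i\in B_j\}^\perp$. Define coefficients $\lambda_{ji}(x)$ and matrices $W_j(x)$ by

$$\Pi_j(x)a_j(x)=a_j(x)-\sum_{i\in B_j}\lambda_{ji}(x)a_i(x),\qquad W_j(x)=D^2g_j(x)-\sum_{i\in B_j}\lambda_{ji}(x)D^2g_i(x).$$

Finally, let

$$\Psi(x)=\begin{pmatrix}(g_i(x))_{i\in I}\\ (\Pi_j(x)a_j(x))_{j\in K}\end{pmatrix},\qquad G(x)u=\begin{pmatrix}(a_i(x)^{\mathsf T}u)_{i\in I}\\ (\Pi_j(x)W_j(x)u)_{j\in K}\end{pmatrix}. \tag{2.2}$$

**Lemma 1** *One has $\Psi(x^*)=0$, and $\ker G(x^*)$ is the set of common stationary points considered in (R). Thus (R) holds if and only if $G(x^*)$ is injective.* ◇

**Proof.** By the choice of the bases, $a_j=\sum_{i\in B_j}\lambda_{ji}a_i$ for $j\in K$. Hence $\Psi(x^*)=0$.

Let $E\in\{S,I\}$, and set $\lambda_{ji}=0$ for $i\notin B_j$. The components $y_j$, $j\in E\cap K$, of a vector $y\in Y_E$ are free. They determine the others by $y_i=-\lambda_{0i}-\sum_{j\in E\cap K}y_j\lambda_{ji}$, $i\in B_E$. Therefore

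$$D_x^2L(x^*,y)=W_0+\sum_{j\in E\cap K}y_jW_j .$$

So $u$ is stationary for all $P_E(y)$, $y\in Y_E$, exactly if $u\perp V_E$ and $W_ju\in V_E$ for all $j\in\{0\}\cup(E\cap K)$. Since $V_S\subset V_I$, these requirements for $E=S$ and $E=I$ together mean $G(x^*)u=0$. □

Thus (R) can be checked by linear programming, which yields $S$, and by rank computations.

### 2.2 Relations to known conditions

Recall from [15, 16] that $y\in Y$ is *critical* if there are $u\ne0$ and $v\in\mathbb R^I$ with $D_x^2L(x^*,y)u+\sum_{i\in I}v_ia_i=0$ and, for $i\in I$,

$$a_i^{\mathsf T}u=0\ \text{ if }y_i>0,\qquad v_i\ge0,\ \ a_i^{\mathsf T}u\le0,\ \ v_i\,a_i^{\mathsf T}u=0\ \text{ if }y_i=0 .$$

**Proposition 1** *Each of the following properties of a stationary point implies (R).*

*(i) For some $S\subset E\subset I$ and $y\in Y$, problem $P_E(y)$ has no nonzero stationary point.*

*(ii) At least one multiplier is not critical.*

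*(iii) For each $u\neq0$ with $a_j^{\mathsf T}u\le0$ for all $j\in I_0$, there is some $\eta\in\Lambda$ with $\sum_j\eta_j\,u^{\mathsf T}D^2g_j(x^*)u>0$.* ◇

**Proof.** Let $u\ne0$ violate (R). Then $u\perp V_I$ and $D_x^2L(x^*,y)u\in V_S$ for all $y\in Y$. This excludes (i).

Given $y\in Y$, choose $v$ supported in $S$ with $D_x^2L(x^*,y)u+\sum v_ia_i=0$. Adding a large multiple of $\bar y-y$ to $v$ preserves this equation and makes $v_i\ge0$ wherever $y_i=0$. So $y$ is critical.

Finally, $a_j^{\mathsf T}u=0$ for $j\in I_0$, and $u^{\mathsf T}D_x^2L(x^*,y)u=0$ for all $y\in Y$. If $\eta\in\Lambda$, then $\eta+(1,\bar y)$ is a positive multiple of some $(1,y)$ with $y\in Y$. Hence the sum in (iii) vanishes. □

Property (i) covers the cases 2, 3 and 4 of [17], and case 5 for multipliers with support $S$. Property (ii) covers case 1 and the usual second-order sufficient condition. Property (iii) is the sufficient condition in which the multiplier may depend on the direction. Under MFCQ it is equivalent to quadratic growth [4].

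**Example 1** Let $x=(z,x_4)$ with $z=(x_1,x_2,x_3)$, and let $\chi(z)=\exp(-\|z\|^{-2})$, $\chi(0)=0$. Consider

$$\min\ x_4+\chi(z)\quad\text{s.t.}\quad x_1x_2\le x_4,\quad x_1x_3\le x_4,\quad -x_1x_2-x_1x_3\le x_4 .$$

Feasibility implies $x_4\ge0$, so $x^*=0$ is the unique minimizer. MFCQ holds, $Y$ is the unit simplex, $S=I$ and $V_I=\mathbb Re_4$. With $\alpha=y_1-y_3$ and $\beta=y_2-y_3$,

$$D_x^2L(0,y)u=(\alpha u_2+\beta u_3,\ \alpha u_1,\ \beta u_1,\ 0)^{\mathsf T}.$$

For each $y$, this vanishes at some nonzero $u$ with $u_4=0$. So every multiplier is critical. Along the feasible $x_2$-axis, the objective has no growth of any finite order, and none of the properties in Proposition 1 holds. But the only $u$ with $u_4=0$ that lies in all these kernels is $u=0$. Hence (R) is satisfied.

## 3 Newton's method under (R)

In this section, $F\in C^{2,1}$, i.e., the second derivatives are locally Lipschitz. As no constraint qualification is used, equations may be included here as pairs of inequalities.

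### 3.1 The Newton step and the index sets

Given index sets $I,S,B_S,B_I$, the *Newton step* at $x^k$ is

$$x^{k+1}=x^k+u^k,\qquad u^k\text{ minimizes }\|\Psi(x^k)+G(x^k)u\|^2. \tag{3.1}$$

We call it defined if the gradients $a_i(x^k)$, $i\in B_I$, are independent and $G(x^k)$ is injective. The index sets are estimated at the starting point $x^0$, with a tolerance $\delta>0$, as follows.

1. Put $\hat I=\{i\ge1\mid g_i(x^0)\ge-\delta\}$.
2. Let $\hat S$ consist of those $i\in\hat I$ for which the linear inequalities
$$\eta\in[0,1]^{\hat I\cup\{0\}},\qquad \eta_i\ge\delta,\qquad \Big\|\sum_j\eta_ja_j(x^0)\Big\|_\infty\le\delta^2 \tag{3.2}$$
are solvable.
3. Scan first $\hat S$ and then $\hat I\setminus\hat S$ in increasing order. Keep $i$ if the distance of $a_i(x^0)$ from the span of the gradients kept before exceeds $\delta$. Let $\hat B_I$ be the set of kept indices, and put $\hat B_S=\hat B_I\cap\hat S$.

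**Theorem 1** (Quadratic convergence) *Let $F\in C^{2,1}$, and let the stationary point $x^*$ satisfy (R). There are $C\ge1$ and $0<\delta_0\le1/(3C)$ such that, whenever*

$$0<\delta\le\delta_0\quad\text{and}\quad\|x^0-x^*\|\le\delta^3,$$

*all steps (3.1) with the estimated index sets are defined, $x^k\to x^*$, and*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2. \tag{3.3}$$

*The point $x^*$ need not be isolated among the stationary points.* ◇

**Proof.** *Index sets.* Let $\delta$ be small. Clearly $\hat I=I$. If $i\in S$, the vector $(1,\bar y)$, scaled to maximum norm one, has residual $O(\delta^3)$ at $x^0$ and solves (3.2). Conversely, a solution of (3.2) has residual $O(\delta^2)$ at $x^*$. By Hoffman's error bound for linear systems, its distance from $\Lambda$ is $O(\delta^2)$. For $i\in I\setminus S$, this contradicts $\eta_i\ge\delta$. Thus $\hat S=S$.

Let $B_S,B_I$ be the bases produced by step 3 at $x^*$ with tolerance zero. As long as the two scans agree, the kept gradients are independent at $x^*$, so the next distance tested is a Lipschitz function of the point near $x^*$. At $x^0$, it is $O(\delta^3)$ if it vanishes at $x^*$, and it is bounded away from zero otherwise. By induction, $\hat B_S=B_S$ and $\hat B_I=B_I$.

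*Approximation.* Let $x$ be near $x^*$ and $h=x^*-x$. Then $g_i(x)+a_i(x)^{\mathsf T}h=O(\|h\|^2)$ for $i\in I$. For $j\in K$, the gradient of $g_j-\sum_{i\in B_j}\lambda_{ji}(x^*)g_i$ vanishes at $x^*$. Expanding it at $x$ and using $\lambda_{ji}(x)-\lambda_{ji}(x^*)=O(\|h\|)$, we get

$$a_j(x)-\sum_{i\in B_j}\lambda_{ji}(x^*)a_i(x)+W_j(x)h=O(\|h\|^2).$$

Multiplication by $\Pi_j(x)$ removes the sum. Hence $\|\Psi(x)+G(x)h\|\le C_1\|h\|^2$ with some constant $C_1$.

*Injectivity.* By Lemma 1 and continuity, $\|G(x)w\|\ge c\|w\|$ for all $w$ and all $x$ near $x^*$, with some $c>0$. The least squares solution $u$ at $x$ therefore satisfies

$$c\|u-h\|\le\|\Psi(x)+G(x)u\|+\|\Psi(x)+G(x)h\|\le2C_1\|h\|^2.$$

This is (3.3). For small $\delta_0$, the errors decrease to zero and the iterates stay in the neighborhood used above. □

The last two parts of the proof are the overdetermined counterparts of the conditions (CA) and (CI) in [17].

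### 3.2 Choice of the tolerance

Example 1 shows that (R) provides no Hölder error bound from which $\delta$ could be computed. Instead, we start with a tolerance that may be too small and increase it. Let

$$\rho_\delta(x)=\sum_{i=1}^m\max\{0,g_i(x)\}+\min_{0\le y_i\le1/\delta}\Big(\|D_xL(x,y)\|_1+\sum_{i=1}^my_i|g_i(x)|\Big),$$

and define $\rho_0$ by omitting the upper bounds on $y$. These are values of solvable linear programs. One has $\rho_0\le\rho_\delta$, and $\rho_0(x)=0$ exactly at stationary points. For $\delta>0$, the function $\rho_\delta$ is continuous.

**Solution scheme ALG.** Given $x^0$, put $\delta=\rho_0(x^0)$. Stop if $\delta=0$.

1. If $\delta>\frac12$, give up. Otherwise estimate the index sets at $x^0$ with tolerance $\delta$.
2. Start a *run* of steps (3.1) at $x^0$. Reject the run as soon as a step is undefined or violates
$$\|x^{k+1}-x^k\|+\rho_\delta(x^{k+1})\le\delta^{2^k}. \tag{3.4}$$
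3. After a rejection, replace $\delta$ by $\sqrt\delta$ and go to 1.

**Theorem 2** (Convergence without parameters) *Under the assumptions of Theorem 1 on $F$ and $x^*$, let $r=\|x^0-x^*\|$ be sufficiently small. Then either $x^0$ is stationary, or, after finitely many steps, ALG enters a run which is never rejected. This run converges to a stationary point $\hat x$, and*

$$\|x^k-\hat x\|\le2\,(r^{1/6})^{2^k},\qquad k=0,1,\dots \tag{3.5}$$

*If $x^*$ is an isolated stationary point, then $\hat x=x^*$. For $0<\varepsilon\le\frac14$, a point with $\rho_0\le\varepsilon$ is reached within $(2+\log_2\log_2\varepsilon^{-1})^2$ Newton steps, rejected runs included.* ◇

**Proof.** By (3.4), any run which is never rejected converges to some $\hat x$ with $\|x^k-\hat x\|\le2\delta^{2^k}$ and $\rho_\delta(\hat x)=0$. So $\hat x$ is stationary.

Enlarge $C$ and reduce $\delta_0$ in Theorem 1 so that also $\rho_\delta(x)\le C\|x-x^*\|$ for $\delta\le\delta_0$ and $\|x-x^*\|\le\delta_0^3$. This is possible by inserting $y=\bar y$. Suppose that $r^{1/3}\le\delta\le\delta_0$, and write $r_k=\|x^k-x^*\|$. Then (3.3) yields $r_{k+1}\le r_k$ and

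$$Cr_k\le(Cr)^{2^k}\le\delta^{2^{k+1}}.$$

The left side of (3.4) is at most $(2+C)r_k\le3\delta^{2^{k+1}}\le\delta^{2^k}$. So this run is never rejected.

For small $r$, the first tolerance is at most $Cr<r^{1/3}$. The first of its iterated square roots that reaches $r^{1/3}$ is smaller than $r^{1/6}\le\delta_0$. Hence some run with $\delta<r^{1/6}$ is never rejected. This proves (3.5) and $\|\hat x-x^*\|\le r+2r^{1/6}$, which settles the isolated case.

Finally, let $\ell=\log_2\log_2\varepsilon^{-1}$ and $\rho_0(x^0)>\varepsilon$. At most $\ell+1$ of the tolerances lie in $(0,\frac12]$. By (3.4), each run is rejected or reaches $\rho_0\le\varepsilon$ within $\ell+2$ steps. □

The scheme can be attached to any outer method, regardless of the behavior of its multiplier estimates.

**Corollary 1** *Let $F\in C^{2,1}$, and let a sequence in $\mathbb R^n$ accumulate at a stationary point satisfying (R). Apply ALG to its terms one after another, moving on whenever ALG gives up. After finitely many steps, one obtains a stationary point or a run which converges R-quadratically to a stationary point.* ◇

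**Proof.** A call that gives up takes finitely many steps. By Theorem 2, not all calls give up. The first paragraph of its proof applies to every run which is never rejected. □

## 4 Arcs of stationary points and lower bounds

### 4.1 Conditions, methods and rates

Fix $n$, $m$ and $q\ge2$. The *$q$-jet* of $F$ at $x$ is the pair $j^qF(x)=(x,T)$, where $T$ is the Taylor polynomial of degree $q$ of $F$ at $x$. We regard $T$ as an element of the fixed vector space of polynomial maps $\mathbb R^n\to\mathbb R^{m+1}$ of degree at most $q$. Its coefficients are polynomials in $x$ and the derivatives of $F$ at $x$, and vice versa.

A *condition of order $q$* is a set $\mathcal C$ of $q$-jets at stationary points which is invariant under adding constants to $f$. We call $x$ a *$\mathcal C$-point* of $F$ if $j^qF(x)\in\mathcal C$.

A *method* receives $x^0$ and makes successive evaluations. One evaluation returns $F$ and its derivatives of all orders at one point. After $k$ evaluations, the method reports an approximation $x^k$. The evaluation points and the approximations may be arbitrary functions of $x^0$ and the answers obtained so far.

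Let $\varepsilon_k>0$, $\varepsilon_k\to0$. A condition $\mathcal C$ *admits the rate* $(\varepsilon_k)$ if some method has the following property:

> For each $F\in C^\infty$ and each $\mathcal C$-point $x^*$ which is isolated among the stationary points of $F$, one has $\|x^k-x^*\|=O(\varepsilon_k)$ for all $x^0$ in some neighborhood of $x^*$.

The constant may depend on $F$, $x^*$ and $x^0$. We say that $\mathcal C$ *admits quadratic convergence* if this holds with errors $O(\vartheta^{2^k})$, where $\vartheta<1$ may also depend on these data.

Next we describe the curves of jets that come from a single problem. For $\xi=(x,T)$, define the subspace

$$\mathcal D(\xi)=\{(u,\dot T)\mid D^i\dot T(x)=0\ \text{ for }0\le i<q\}$$

of the jet space. Differentiating the identities $D^iT(x)=D^iF(x)$, $i<q$, with respect to the base point shows for $F\in C^{q+1}$ that

$$D(j^qF)(x)u\in\mathcal D(j^qF(x)). \tag{4.1}$$

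The first component of this vector is $u$. The following converse holds.

**Lemma 2** *Let $\xi(t)=(\gamma(t),T_t)$ be an analytic curve with $\gamma'(t_0)\ne0$ and $\xi'(t)\in\mathcal D(\xi(t))$. Then some $F$, analytic near $\gamma(t_0)$, satisfies $j^qF(\gamma(t))=\xi(t)$ for $t$ near $t_0$.* ◇

**Proof.** After renumbering the variables and changing the parameter, we have $\gamma_1(t)=t$. Put $F(x)=T_{x_1}(x)$. The derivative $\dot T_s$ with respect to $s$ satisfies $\dot T_s(x)=O(\|x-\gamma(s)\|^q)$. For $s$ between $t$ and $x_1$, one has $\|x-\gamma(s)\|=O(\|x-\gamma(t)\|)$. Hence

$$F(x)-T_t(x)=\int_t^{x_1}\dot T_s(x)\,ds=O(\|x-\gamma(t)\|^{q+1}).\qquad\square$$

By an *arc* we mean an analytic curve $\gamma$ on an open interval with $\gamma_1(t)=t$, after renumbering the variables if necessary.

### 4.2 Hiding an isolated solution on an arc

**Theorem 3** (Lower bounds) *Let $F$ be analytic near an arc $\gamma$ of stationary points. Let $q\ge2$, $b\in\{1,2\}$ and $0<\varepsilon_k\to0$. Then there are a random problem $\tilde F\in C^\infty$ and a random point $\tilde x$ on the arc with the following properties.*

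*(i) The point $\tilde x$ is an isolated stationary point of $\tilde F$. The $q$-jets of $\tilde F$ and $F$ at $\tilde x$ agree up to the value of the objective.*

*(ii) For every method and every given starting point, almost surely*

$$\limsup_{k\to\infty}\ \frac{\|x^k-\tilde x\|}{b^{-k}\varepsilon_k}=\infty .$$

*(iii) If $b=2$ and, for some $c>0$ and all $x$ near the arc,*

$$\max\{f(x)-f(\gamma(x_1)),\,g_1(x),\dots,g_m(x)\}\ge c\|x-\gamma(x_1)\|^2, \tag{4.2}$$

*then $\tilde x$ is a strict local minimizer of $\tilde F$.* ◇

**Proof.** We use the analytic coordinates $t=x_1$ and $z=(x_i-\gamma_i(x_1))_{i\ge2}$, in which the arc is the axis $z=0$. This does not affect stationarity. After passing to a subinterval, the active set $I$ is constant on the axis. Then $\partial_tg_i(t,0)=0$ for $i\in I$, and stationarity gives $\partial_tf(t,0)=0$.

*Step 1: Excluding stationary points off the axis.* For $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^{n-1}$, put

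$$\hat f=f+\|z\|^{2q}\beta^{\mathsf T}z,\qquad \hat g_i=g_i+\alpha_i\|z\|^{2q}.$$

This preserves the $q$-jets on the axis. It also preserves (4.2), with a smaller constant and neighborhood. If $n=1$, there is no $z$ and nothing to exclude. Otherwise, restrict $(t,z)$ to a small compact box around a piece of the axis. For $J\subset\{1,\dots,m\}$, consider the system

$$z\ne0,\qquad \hat g_i(t,z)=0\ \ (i\in J),\qquad D_z\hat f(t,z)+\sum_{i\in J}y_iD_z\hat g_i(t,z)=0 \tag{4.3}$$

in the unknowns $(t,z,y_J,\alpha,\beta)$.

Its solution set is globally subanalytic. We use three facts about such sets [6, Chapter 4], [7]. Projections do not increase dimension. If all fibers over a set of dimension $d$ have dimension at least $e$, their union has dimension at least $d+e$. If $\dim Z\le1$, then $\overline Z\setminus Z$ is finite.

Given $t$, $z\ne0$, $y_J$ and $\alpha_i$ for $i\notin J$, system (4.3) determines first $\alpha_J$ and then $\beta$. Indeed, the coefficient matrix of $\beta$ is

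$$\|z\|^{2q}\big(\mathrm{Id}+2q\,zz^{\mathsf T}/\|z\|^2\big),$$

which is invertible. So the solution set has dimension $n+m$, whereas $(\alpha,\beta)$ has $n+m-1$ components. We can therefore fix $(\alpha,\beta)$ such that, for every $J$, the remaining solution set has dimension at most one.

Let $Z$ be the union of the projections of these sets to the $(t,z)$-space. It does not meet the axis, so its closure meets the axis in finitely many points. Hence some smaller open box $U$ around a piece of the axis is disjoint from $Z$. By a cutoff in the original variables, we extend $\hat f,\hat g$ from $U$ to $C^\infty$ functions on $\mathbb R^n$.

For $\varphi\in C^\infty(\mathbb R)$, consider

$$\tilde F=(\hat f+\varphi(x_1),\ \hat g_1,\dots,\hat g_m). \tag{4.4}$$

A stationary point in $U$ with $z\ne0$ would solve (4.3) for its active set $J$, which is impossible. On the axis, the $t$-component of the Lagrange equation reads $\varphi'(t)=0$. Thus the stationary points of $\tilde F$ in $U$ are exactly the points $(t,0)$ with $\varphi'(t)=0$.

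*Step 2: The random function $\varphi$.* Choose a closed interval $\Delta_0$ of length $\ell_0\in(0,1]$ with $\Delta_0\times\{0\}\subset U$. Given $\ell_\nu$, choose a positive integer $k_\nu$, larger than the preceding one, and define $N_\nu$ and $\ell_{\nu+1}$ such that

$$\varepsilon_{k_\nu}\le4^{-\nu}\ell_\nu,\qquad N_\nu=2^\nu k_\nu b^{k_\nu},\qquad \ell_{\nu+1}=\frac{\ell_\nu}{2N_\nu}. \tag{4.5}$$

These numbers are not random. Divide the middle half of $\Delta_\nu$ into $N_\nu$ closed cells of equal length, and let $\Delta_{\nu+1}$ be one of them, chosen uniformly. The intervals shrink to a point $t^*$, which lies in the middle half of each of them. Put $\tilde x=\gamma(t^*)$.

Using affine rescalings of fixed smooth functions, choose $\theta_\nu\in C^\infty(\mathbb R)$ as follows.

- If $b=1$, then $\theta_\nu$ is nondecreasing, constant on the middle half of $\Delta_\nu$, and equal to $t$ outside the interior of $\Delta_\nu$.
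- If $b=2$, then $\theta_\nu(t)=\omega_\nu^-(t)e^{-t}+\omega_\nu^+(t)e^{t}$. The cutoff $\omega_\nu^-$ decreases from 1 to 0 on the first quarter of $\Delta_\nu$, and $\omega_\nu^+$ increases from 0 to 1 on the last quarter. Both are locally constant elsewhere.

On bounded sets, the $i$-th derivative of $\theta_\nu$ is $O(\ell_\nu^{-i})$, uniformly in $\nu$. Hence

$$\varphi=\sum_{\nu\ge0}2^{-\nu}\ell_\nu^{\,\nu}\,\theta_\nu$$

converges locally uniformly with all derivatives. All derivatives of positive order vanish at $t^*$.

Each $t\ne t^*$ lies outside $\Delta_\nu$ for large $\nu$. For $b=1$, this gives $\varphi'(t)>0$. For $b=2$, it shows that $\varphi'(t)$ has the sign of $t-t^*$. With Step 1, this proves (i).

Under (4.2), every feasible point near $\tilde x$ satisfies $\hat f(x)\ge\hat f(\tilde x)+\frac c2\|z\|^2$, since $\hat f$ is constant on the axis. For $b=2$, the point $t^*$ is the unique minimizer of $\varphi$. This proves (iii).

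*Step 3: The information available to a method.* Fix the method, $x^0$ and $\Delta_0,\dots,\Delta_\nu$. Write $k=k_\nu$ and $N=N_\nu$.

Consider an evaluation point whose first coordinate is not interior to $\Delta_{\nu+1}$. At this coordinate, all $\theta_\mu$ with $\mu>\nu$ agree to infinite order with $t$ if $b=1$. If $b=2$, they all agree with $e^{-t}$ or all with $e^t$. So only $b$ answers are possible, and this list of answers does not depend on the later intervals.

Following all these answers for $k$ evaluations gives a tree with at most $kb^k$ evaluation points and at most $b^k$ final approximations. The actual computation is a branch of this tree unless the interior of $\Delta_{\nu+1}$ contains the first coordinate of one of its evaluation points. That event has probability at most $kb^k/N=2^{-\nu}$.

Put $r=2^{-\nu}\ell_\nu b^{-k}$. An interval of length $2r$ meets at most $4rN/\ell_\nu+2$ cells. Therefore

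$$\operatorname{Prob}\big(|x_1^{k}-t^*|\le r\big)\le2^{-\nu}+b^k\Big(\frac{4r}{\ell_\nu}+\frac2N\Big)\le7\cdot2^{-\nu}.$$

The event has been covered by a set of choices of $\Delta_0,\dots,\Delta_{\nu+1}$, so no measurability of the method is needed. By the Borel–Cantelli lemma and (4.5), almost surely

$$\|x^{k_\nu}-\tilde x\|>2^{-\nu}\ell_\nu b^{-k_\nu}\ge2^\nu b^{-k_\nu}\varepsilon_{k_\nu}$$

for all large $\nu$. This is (ii). □

**Corollary 2** *If some problem is analytic near an arc of $\mathcal C$-points, then $\mathcal C$ admits no rate. If (4.2) holds as well, then $\mathcal C$ admits no rate of order $o(2^{-k})$ even when only strict local minimizers $x^*$ are considered.* ◇

**Proof.** Given a method and a rate, apply Theorem 3 with $b=1$ or $b=2$, respectively. Almost surely, (ii) holds for all $x^0\in\mathbb Q^n$ simultaneously. For such a realization, every neighborhood of the $\mathcal C$-point $\tilde x$ contains a starting point from which the rate fails. □

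The distribution in Theorem 3 does not depend on the method. By Fubini's theorem, the lower bounds therefore hold for measurable randomized methods, too.

## 5 Characterizations of quadratic convergence

### 5.1 Robust conditions of second order

The *type* of a stationary point is $(I,S,\dim V_S,\dim V_I)$. Since $\dim Y=|S|-\dim V_S$, it records the two index sets, the dimension of the multiplier set and the rank of the active gradients.

A condition of order two is *robust* if, with each of its jets, it contains all sufficiently close jets of stationary points of the same type. Nothing is required for perturbations that change the type. For instance, the conditions in the cases 2, 3 and 4 of [17] are robust: they imply independence of the active gradients and are given by strict inequalities for determinants.

The link between (R) and section 4 is the following lemma.

**Lemma 3** *Let (R) fail at a stationary point $x^*$ of a $C^2$ problem. Then some problem, analytic near $x^*$ and with the same 2-jet at $x^*$, has an arc of stationary points through $x^*$, all of the type of $x^*$. Moreover, each $\eta\in\Lambda$ which is positive on $S_0$ extends to a continuous family of Fritz John multipliers along the arc near $x^*$.* ◇

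**Proof.** Put $H_j=D^2g_j(x^*)$. By Lemma 1, there are $u\ne0$ and numbers $\mu_{ji}$ with

$$u\perp V_I,\qquad H_ju-\sum_{i\in B_j}\lambda_{ji}H_iu=\sum_{i\in B_j}\mu_{ji}a_i\quad(j\in K). \tag{5.1}$$

We prescribe the gradients along the future arc by

$$c_i(t)=a_i+tH_iu\quad(i\in B_I),\qquad c_j(t)=\sum_{i\in B_j}(\lambda_{ji}+t\mu_{ji})\,c_i(t)\quad(j\in K).$$

By (5.1), $c_j(0)=a_j$ and $c_j'(0)=H_ju$ for all $j\in I_0$. For small $|t|$, the vectors $c_i(t)$, $i\in B_I$, are independent. Let $s(t)$ be the projection of $u$ onto their orthogonal complement, and put

$$\gamma(t)=x^*+\int_0^ts(\tau)\,d\tau .$$

Then $\gamma$ is analytic, $\gamma'(0)=u$, and $c_j(t)\perp s(t)$ for all $j\in I_0$.

With $s=s(t)$ and $d_j=c_j'(t)-H_js$, define

$$H_j(t)=H_j+\frac{d_js^{\mathsf T}+sd_j^{\mathsf T}}{s^{\mathsf T}s}-\frac{d_j^{\mathsf T}s}{(s^{\mathsf T}s)^2}\,ss^{\mathsf T}.$$

These matrices are symmetric and analytic in $t$. They satisfy $H_j(0)=H_j$ and $H_j(t)s(t)=c_j'(t)$. For $j\in I_0$, put

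$$T_{j,t}(x)=g_j(x^*)+c_j(t)^{\mathsf T}(x-\gamma(t))+\tfrac12(x-\gamma(t))^{\mathsf T}H_j(t)(x-\gamma(t)).$$

For inactive $j$, let $T_{j,t}$ be the Taylor polynomial of $g_j$ at $x^*$ for all $t$. In the derivative with respect to $t$, the constant and linear terms cancel:

$$\dot T_{j,t}(x)=\tfrac12(x-\gamma(t))^{\mathsf T}H_j'(t)(x-\gamma(t))\qquad(j\in I_0).$$

So Lemma 2, with $q=2$, yields an analytic problem having these jets along $\gamma$. For small $|t|$, the point $\gamma(t)$ is feasible with active set $I$.

Let $\eta\in\Lambda$ be positive on $S_0$. Keep its components outside $B_S$, and put

$$\eta_i(t)=-\sum_{j\in K\cap S_0}\eta_j(\lambda_{ji}+t\mu_{ji})\qquad(i\in B_S).$$

Then $\eta(0)=\eta$, $\sum_j\eta_j(t)c_j(t)=0$, and $\eta(t)$ is positive on $S_0$ for small $|t|$. This is the asserted extension. Applied to $(1,\bar y)$, it shows that $\gamma(t)$ is stationary and that all $i\in S$ remain strongly active.

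The spans $V_S(t)$ and $V_I(t)$ of the gradients indexed by $S$ and $I$ have the bases indexed by $B_S$ and $B_I$. So their dimensions are constant. By (2.1), the convex hull of the projections of $a_i$, $i\in I\setminus S$, onto $V_S^\perp$ does not contain zero. This persists for $c_i(t)$ and $V_S(t)^\perp$. Since $c_0(t)\in V_S(t)$, every multiplier at $\gamma(t)$ vanishes on $I\setminus S$. Hence the type is constant. □

**Theorem 4** (The weakest robust condition)

*(i) Condition (R) is robust and admits quadratic convergence.*

*(ii) A robust condition of order two which does not imply (R) admits no rate.*

*(iii) Suppose that a robust condition of order two holds at a stationary local minimizer of some $C^2$ problem where (R) fails. Then it admits no rate of order $o(2^{-k})$, even when only strict local minimizers are considered. In particular, superlinear convergence cannot be guaranteed for them.* ◇

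**Proof.** (i) For nearby jets of the same type, $B_S$ and $B_I$ still index bases of $V_S$ and $V_I$, and the matrix $G$ depends continuously on the jet. So robustness follows from Lemma 1. The scheme ALG needs one evaluation per step, and Theorem 2 gives quadratic convergence.

(ii) Let $\mathcal C$ be robust and contain a jet violating (R). By robustness, a piece of the arc from Lemma 3 consists of $\mathcal C$-points. Corollary 2 applies.

(iii) Take the problem and the arc from Lemma 3, and use the coordinates $(t,z)$ from the proof of Theorem 3, with $x^*=(t_0,0)$. Add $\sigma\|z\|^2$ to every $g_j$, $j\in I_0$. This changes neither values nor gradients on the arc. For small $\sigma>0$, the points of the arc near $x^*$ therefore still satisfy the given condition. Put

$$h_j=g_j-g_j(x^*)+\sigma\|z\|^2\qquad(j\in I_0).$$

These functions vanish on the axis. By Corollary 2, it suffices to show that $\max_jh_j\ge\frac\sigma4\|z\|^2$ near $x^*$.

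Otherwise there are $(t_\nu,z_\nu)\to(t_0,0)$ with $z_\nu\ne0$, $z_\nu/\|z_\nu\|\to d$ and

$$h_j(t_\nu,z_\nu)<\tfrac\sigma4\|z_\nu\|^2\qquad(j\in I_0). \tag{5.2}$$

Then $D_zg_j(x^*)^{\mathsf T}d\le0$ for all $j\in I_0$. At a local minimizer, the Fritz John second-order necessary condition [4, Proposition 5.48] provides, for each such direction, some $\eta\in\Lambda$ with

$$\sum_j\eta_j=1,\qquad \sum_j\eta_j\,d^{\mathsf T}D_z^2g_j(x^*)d\ge0 .$$

It applies here because it involves only the 2-jet at $x^*$, which is that of the original problem.

After adding a small multiple of $(1,\bar y)$ and normalizing, $\eta$ is positive on $S_0$ and the second sum is at least $-\sigma$. Let $\eta(t)$ be the extension from Lemma 3, normalized to sum one. Since the weighted gradients cancel on the axis, Taylor expansion in $z$ gives

$$\lim_{\nu\to\infty}\frac{\sum_j\eta_j(t_\nu)h_j(t_\nu,z_\nu)}{\|z_\nu\|^2}=\sigma+\tfrac12\sum_j\eta_j\,d^{\mathsf T}D_z^2g_j(x^*)d\ \ge\ \frac\sigma2 .$$

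This contradicts (5.2). □

**Remark 1** Robustness cannot simply be omitted. The condition "$Df(x^*)=0$ and $D^2f(x^*)$ is nonsingular" admits quadratic convergence, by Newton's method for $Df=0$. It holds at the origin for

$$\min\ x_1x_2\quad\text{s.t.}\quad x_1\le0,\ \ -x_1\le0,$$

where $u=e_2$ violates (R). Conditions of this kind are covered by the next theorem.

### 5.2 Semialgebraic conditions of any order

A condition is *semialgebraic* if it is a semialgebraic subset of the jet space. By the Tarski–Seidenberg theorem, this includes every condition written with finitely many polynomial equations and inequalities in the jet and with quantifiers over multipliers, directions or other real variables.

**Theorem 5** (Quadratic convergence or no rate) *For a semialgebraic condition $\mathcal C$ of order $q\ge2$, the following statements are equivalent.*

*(i) Every $C^\infty$ problem has at most countably many $\mathcal C$-points.*

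*(ii) There are finitely many polynomial maps $p^1,\dots,p^M$ from the jet space to $\mathbb R^n$ such that every $\mathcal C$-point of every $F\in C^\infty$ is a solution with nonsingular Jacobian of one of the systems*

$$p^\nu(j^qF(x))=0. \tag{5.3}$$

*(iii) The condition $\mathcal C$ admits quadratic convergence by a method which uses derivatives up to order $q+1$ only.*

*(iv) The condition $\mathcal C$ admits some rate.* ◇

**Proof.** Solutions with nonsingular Jacobian are isolated, so (ii) implies (i).

To obtain (iii) from (ii), use ALG, but try for each tolerance the $M$ classical Newton iterations for (5.3), one after another. One of them satisfies (3.3) near $x^*$. This is the only property of the steps used to prove (3.5). Clearly, (iii) implies (iv).

It remains to show that (ii) holds whenever no problem is analytic near an arc of $\mathcal C$-points. Indeed, such an arc contradicts (i), after extending the problem by a cutoff, and it contradicts (iv) by Corollary 2.

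So assume that there is no such arc. We prove (ii) for all semialgebraic subsets $\mathcal A\subset\mathcal C$, by induction on $d=\dim\mathcal A$, starting with the empty set.

Let $X$ be the Zariski closure of $\mathcal A$, and let $p=(p_1,\dots,p_s)$ generate the ideal of all real polynomials vanishing on $X$. We use the following facts [2, §§2.8, 3.3]. The set $X$ has dimension $d$. Outside an algebraic subset of smaller dimension, it is a $d$-dimensional analytic manifold with tangent space $\ker Dp(\xi)$ at $\xi$. The points of $\mathcal A$ which are not interior to $\mathcal A$ relative to $X$ form a set of dimension less than $d$.

Consequently, there is a semialgebraic analytic manifold $\mathcal N\subset\mathcal A$ of dimension $d$, with tangent spaces $\ker Dp(\xi)$, such that $\dim(\mathcal A\setminus\mathcal N)<d$. Put

$$\mathcal E(\xi)=\ker Dp(\xi)\cap\mathcal D(\xi),\qquad \mathcal N'=\{\xi\in\mathcal N\mid \mathcal E(\xi)\text{ contains some }(u,\dot T)\text{ with }u\ne0\}.$$

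The set $\mathcal N'$ is semialgebraic. We claim that $\dim\mathcal N'<d$.

Otherwise, $\mathcal N'$ contains a nonempty open subset of $\mathcal N$. Choose $\xi_0$ in this subset with minimal $\dim\mathcal E(\xi_0)$. Near $\xi_0$ in $\mathcal N$, the spaces $\mathcal E(\xi)$ are the kernels of an analytic matrix of constant rank, so their orthogonal projectors are analytic. Project a fixed vector $(u,\dot T)\in\mathcal E(\xi_0)$ with $u\ne0$ onto these spaces. This gives an analytic vector field tangent to $\mathcal N$. Its integral curve through $\xi_0$ lies in $\mathcal C$ and satisfies the assumptions of Lemma 2. We obtain an arc of $\mathcal C$-points, a contradiction.

Now let $j^qF(x^*)=\xi\in\mathcal N\setminus\mathcal N'$. The map $p\circ j^qF$ vanishes at $x^*$. If its derivative at $x^*$ annihilates $u$, then $D(j^qF)(x^*)u\in\mathcal E(\xi)$ by (4.1), and hence $u=0$. So some $n$ components of $p$ give a system (5.3) with nonsingular Jacobian at $x^*$.

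The finitely many choices of $n$ components thus cover $\mathcal N\setminus\mathcal N'$. The rest of $\mathcal A$ has dimension less than $d$ and is covered by the induction hypothesis. □

**Corollary 3** *Let a semialgebraic condition of order $q\ge2$ guarantee, for all $C^\infty$ problems, that the stationary point is a strict local minimizer. Then it admits quadratic convergence, using derivatives up to order $q+1$. The same holds if it guarantees that the stationary point is isolated.* ◇

**Proof.** A strict local minimizer is the unique minimizer over the feasible points of some ball with rational center and radius. So there are only countably many. Isolated stationary points are countable for the same reason. Apply Theorem 5. □

For example, the growth condition

$$\max\{f(x)-f(x^*),\,g_1(x),\dots,g_m(x)\}\ge c\|x-x^*\|^q\qquad\text{near }x^*,\text{ for some }c>0,$$

depends only on the $q$-jet and is semialgebraic. At isolated stationary points of $C^\infty$ problems, it therefore permits convergence of order two, however large $q$ is. For a different approach to higher-order growth, by cutting-plane models in nonsmooth minimization, see [11].

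## 6 Conclusions

The two simplest linearizations of Kojima's system determine how far robust second-order regularity can be weakened. If their quadratic problems, taken over all multipliers, have no common nonzero stationary point, then linear programs and linear least squares problems suffice for local quadratic convergence. If they have one, the 2-jet belongs to a problem with an arc of stationary points of constant type, and an isolated solution can be hidden on that arc. For semialgebraic pointwise conditions of any order, such arcs are the only obstruction.

The lower bounds concern conditions at a single point and the class of all $C^\infty$ data. They do not exclude fast convergence under error bounds imposed on a neighborhood, or for analytic data. The convergence results are local, and we do not claim that their neighborhoods are uniform under perturbations which change the type.
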